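# Exact First-Order Error of the Free Final Time Approximation at Regular States of Nonholonomic Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An infinite horizon optimal control problem can be approximated by a free final time transfer into the set $\{\phi\le M\}$, and the cost is known to converge as $M\to0$. We determine the leading term of the error. The setting is a smooth discrete-time system with an invertible state Jacobian, subject to velocity constraints and linearly controllable in the directions they allow. The costs are undiscounted, coercive and nondegenerate. At every nonzero state of finite cost with no singular optimal trajectory, the error is $\Lambda\sqrt M+o(\sqrt M)$, where $\Lambda$ is given by the limit of the costate. The same holds at almost every state where the optimal cost has a subgradient. Neither continuity of the optimal cost nor a Lie bracket condition is needed. For sampled chained systems with degree of nonholonomy $r$, the expansion holds almost everywhere, although the worst-case error has order $M^{1/r}$. For an Euler-discretized car with quadratic cost and diagonal input weight, the error has exact order $M^{1/2}$ almost everywhere and $M^{1/3}$ in the worst case.

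**Index Terms:** Infinite horizon optimal control, Nonholonomic systems, Terminal set, Convergence rate

## I. Introduction

Infinite horizon problems are a natural way to combine performance with stabilization, but they must be truncated before they can be solved. One truncation stops the trajectory when it enters a small terminal set and leaves the final time free. To choose the size of this set, one needs to know how much cost the truncation leaves out.

Mohamed et al. [1, Theorem 1] show that the truncated cost converges to the optimal cost if the latter is continuous at the origin. Their result extends the linearly controllable case [2] to nonholonomic systems, and it gives no rate. In continuous time, convergence under shrinking targets is studied in [3], [4]. In discrete time, compactness is the standard tool for such limits [5].

Nonholonomic systems are difficult because their optimal cost is not of quadratic order near the origin. For this reason, model predictive control can fail with quadratic costs [6], and costs adapted to the Lie brackets are used instead [7], [8]. Ball-box estimates [9], [10] suggest an error of order $M^{1/r}$, where $r$ is the degree of nonholonomy. Finite-dimensional sensitivity theory [11] suggests instead the radius $\sqrt M$ times a multiplier. That theory does not apply here, since the horizon may grow without bound as $M\to0$. Moreover, an infinite horizon costate need not vanish at infinity [12], and the convergence result in [13] assumes a unique steady-state multiplier, which nonholonomic systems lack.

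Our main contribution, Theorem 1, is the expansion
$$J^M(x)=J^*(x)-\Lambda(x)\sqrt M+o(\sqrt M)$$
with an explicit $\Lambda$, for smooth constrained systems and nondegenerate costs (assumptions A1–A3). It holds at every regular state, and at almost every state where $J^*$ has a subgradient. To our knowledge, neither the coefficient nor the independence of the exponent from $r$ was known. The key step compares a minimizer with all of its shifted and stopped copies, and sums the resulting inequalities.

Section II formulates the problem. Section III proves the expansion and shows that some restriction on the state is unavoidable. Section IV treats driftless systems and a car-like robot.

## II. Problem Formulation

For $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^{n_u}$, consider
$$J^*(x)=\inf_{\{u_k\}}\sum_{k=0}^\infty c(x_k,u_k),\qquad x_{k+1}=f(x_k,u_k),\quad x_0=x.\tag{IH-OCP}$$
With $\Omega_M=\{\phi\le M\}$, the approximation of [1] is
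$$J^M(x)=\inf_{T,\{u_k\}}\Big\{\sum_{k=0}^{T-1}c(x_k,u_k)+M\ :\ x_T\in\Omega_M\Big\}.\tag{AC-OCP}$$
Its terminal term is written in [1] as $\max(\phi(x_T),M)$, which equals $M$ on $\Omega_M$. We put $c_k=c(x_k,u_k)$ and $\varepsilon=\sqrt M$. The symbol $\asymp$ means that a ratio lies between two positive constants.

**Assumption 1 (A1).** The maps $f,c,\phi$ are continuous and $f(0,0)=0$. The functions $c$ and $\phi$ are nonnegative, vanish exactly at the origin, and have bounded sublevel sets.

We first record what the standard compactness argument gives (cf. [5]).

**Lemma 1.** Assume A1. Consider trajectories of lengths $T_i\le\infty$ with bounded costs, whose endpoints, when $T_i<\infty$, tend to zero. Pad them with zeros. Then a subsequence converges termwise to an infinite trajectory whose cost is at most the lower limit of their costs.

*Proof.* All terms are bounded, so a diagonal subsequence converges. Padding violates the dynamics only at time $T_i$, by $|f(x_{T_i},0)|\to0$. Fatou's lemma bounds the cost. ∎

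Hence $J^*$ is lower semicontinuous and is attained when finite. The value $J^M$ is also attained when finite, because $c$ has a positive lower bound outside $\Omega_M$.

**Corollary 1.** Under A1, $J^M-M$ increases pointwise to $J^*$ as $M\downarrow0$. If $J^*$ is finite everywhere, then
$$\sup_x\,(J^*-J^M+M)=\sup_{\Omega_M}J^*.\tag{1}$$

*Proof.* A trajectory of finite cost tends to zero and so enters $\Omega_M$. This gives $J^M-M\le J^*$. Monotonicity is clear, and Lemma 1 gives the reverse inequality in the limit. Continuing a minimizer of AC-OCP optimally gives "$\le$" in (1). For "$\ge$", note that $J^M=M$ on $\Omega_M$. ∎

Thus, under A1, continuity of $J^*$ at the origin is needed only for uniform convergence. Our goal is the error at a fixed state.

## III. The Error of the Free Final Time Approximation

Throughout this section we assume A1 and the following.

**Assumption 2 (A2).** The maps $f,c,\phi$ are $C^\infty$, and $f_x$ is invertible everywhere. The Hessians of $c$ and $\phi$ at the origin are positive definite. We write $\phi(x)=x^{\mathsf T}Sx+o(|x|^2)$.

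**Assumption 3 (A3).** Near the origin there is a smooth $d\times n$ matrix $\omega(x,u)$ of rank $d\ge1$ with
$$\omega(x,u)\,\big(f(x,u)-x\big)=0.$$
The controllable subspace of the linearization at the origin is $\ker\omega(0,0)$.

A *costate* of a trajectory is a sequence satisfying
$$p_k=c_x^{\mathsf T}+f_x^{\mathsf T}p_{k+1},\qquad 0=c_u^{\mathsf T}+f_u^{\mathsf T}p_{k+1},\tag{2}$$
with derivatives evaluated at $(x_k,u_k)$. A trajectory is *regular* if $(u_0,\dots,u_{k-1})\mapsto x_k$ has rank $n$ at it for some $k$, and hence for all larger $k$. Otherwise it is *singular*. A state $x\ne0$ is *regular* if $J^*(x)<\infty$ and all its optimal trajectories are regular.

A vector $p_0$ is a *subgradient* at $x$ if $J^*(x)<\infty$ and $J^*(x+h)\ge J^*(x)+p_0\cdot h-o(|h|)$. States with a subgradient are dense in $\{J^*<\infty\}$, as one sees by minimizing $J^*+K|\cdot-x|^2$ for large $K$.

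### A. A Normal Form at the Origin

We separate the controllable and the constrained directions. We also rotate the cost, as in economic predictive control [14].

**Lemma 2.** Near the origin there are smooth coordinates $(y,z)\in\mathbb R^{n-d}\times\mathbb R^d$, an input $v=u-u_{\rm fb}(x)$, and a smooth function $\sigma(x)=O(|x|^2)$ such that, with $\xi=(y,v)$,
$$y^+=F(\xi,z),\qquad z^+=z+G(\xi,z),$$
$$\tilde c:=c(x,u)+\sigma(x)-\sigma(f(x,u))=|z|^2+W(\xi,z).$$
Here $F$ vanishes on $\{\xi=0\}$, and $G,W$ vanish there together with their first derivatives. Moreover, $W\asymp|\xi|^2$, $\|F_y\|\le\lambda<1$, and $(F_y,F_v)$ is controllable at the origin.

*Proof.* Choose linear coordinates $x=(x',x'')$ with $\ker\omega(0,0)=\{x''=0\}$, and split $f=(f',f'')$ accordingly. Then A3 reads
$$f-x=\Xi\,(f'-x'),\qquad \Xi=\begin{pmatrix}I\\H(x,u)\end{pmatrix},\quad H(0,0)=0,$$
and the pair $(A',B')=(f'_{x'},f'_u)(0,0)$ is controllable. Given $x''=z$, solve for $(x',u,\mu)$ the equations
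$$f'=x',\qquad c_x\Xi=\mu^{\mathsf T}(f'_x\Xi-I),\qquad c_u=\mu^{\mathsf T}f'_u.\tag{3}$$
Their Jacobian at zero is a KKT matrix with a positive definite Hessian block and the surjective constraint block $[A'-I,\ B']$. It is therefore invertible, and we obtain smooth solutions $\bar x(z),\bar u(z),\mu(z)$ that vanish at $z=0$. By A3, each $(\bar x,\bar u)$ is an equilibrium. Let $\bar\Xi(z)$ be the value of $\Xi$ there, let $K$ stabilize $(A',B')$, and set
$$x=\bar x(z)+\bar\Xi(z)y,\qquad u=\bar u(z)+Ky+v,\qquad\sigma=\mu(z)\cdot y.$$

Differentiating A3 at an equilibrium shows that the range of $[f_x-I,\ f_u]$ lies in that of $\bar\Xi$. So, to first order in $\xi$, we have $z^+=z$ and $y^+=f'_x\bar\Xi y+f'_u(Ky+v)$. By (3), $\tilde c$ then has no term linear in $\xi$. At $z=0$ we have $\tilde c-c=O(|\xi|^3)$, so the Hessian of $\tilde c$ in $\xi$ is positive definite.

Finally, the Morse lemma gives a change of $z$ after which $c(\bar x,\bar u)=|z|^2$. A linear change of $y$ gives $\|F_y\|\le\lambda<1$ near the origin. ∎

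Under the input $v=0$, $y$ decays geometrically and $z$ converges to a limit $\pi(x)$. The map $\pi$ is continuous, and
$$|\pi(x)-z|\le C|y|^2,\qquad \pi(x)=0\ \Longrightarrow\ \sum_k\tilde c_k\le C|y|^2.\tag{4}$$

### B. Costates and Minimizing Trajectories

Fix $x\ne0$ that is regular or has a subgradient $p_0$. We treat both cases together.

- In the first case, let $\mathcal B=\{x\}$ and $\psi\equiv J^*(x)$.
- In the second, take a small closed ball $\mathcal B$ centered at $x$ and a $C^1$ function $\psi$ with $\psi(x)=J^*(x)$, $\nabla\psi(x)=p_0$, and $\psi<J^*$ elsewhere on $\mathcal B$. These exist by [16, Proposition 8.5]. Using such a test function to obtain a normal multiplier is familiar from sub-Riemannian geometry [15].

Call a trajectory *admissible* if it starts in $\mathcal B$. Its *excess* is its cost minus $\psi(x_0)$. An infinite admissible trajectory has nonnegative excess, and has zero excess exactly when it is an optimal trajectory from $x$.

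Let $\gamma^*$ be such an optimal trajectory. For large $k$, the map taking an admissible segment of length $k$ to its endpoint is a submersion at $\gamma^*$. The Lagrange multiplier rule gives a unique $p_k$ with
$$d\Big(\sum_{j<k}c_j-\psi(x_0)\Big)=-p_k\cdot dx_k.\tag{5}$$
This is equivalent to (2) on $[0,k]$, with the prescribed $p_0$ in the second case. By uniqueness, these multipliers form a single costate of $\gamma^*$.

Let $\gamma^M$ minimize the excess among admissible trajectories ending in $\Omega_M$. Let $-E$ be its excess and $T$ its length, which we take to be its first entrance time. Then
$$E\ge J^*(x)-J^M(x)+M\ge0,\tag{6}$$
and the first inequality is an equality when $\mathcal B=\{x\}$. We prolong $\gamma^M$ after $T$ with $v=0$, so that $|x_k|\le C\varepsilon$ for $k\ge T$.

By Lemma 1, every sequence $M\to0$ has a subsequence along which $\gamma^M$ converges termwise. The limit has excess at most zero, so it is an optimal trajectory $\gamma^*$ and the costs converge. Consequently, for each $b$,
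$$\sum_{b\le k<T}c_k\longrightarrow\sum_{k\ge b}c^*_k.\tag{7}$$

Below, $\gamma$ denotes either an arbitrary optimal $\gamma^*$, with $T=\infty$ and $E=M=0$, or a member with small $M$ of a sequence $\gamma^M\to\gamma^*$. Stars mark quantities of $\gamma^*$. Constants may depend on $\gamma^*$ and on the sequence. They do not depend on $M$, on running time indices, or on the parameters $\eta,b$ introduced later.

### C. Shifting a Trajectory

Given a small $\delta>0$, fix a time $a$ at which the endpoint map is a submersion and
$$|z_a|^2+\sum_{j\ge a}|\xi_j|^2\le\delta$$
for all small $M$. This is possible by (7). Fix $\vartheta\in(\lambda,1)$. We dominate $|\xi_j|$ by a slowly decaying envelope, a device borrowed from [17]:
$$\rho_j=\sqrt\delta\,\vartheta^{j-a}+\sum_{i=a}^j\vartheta^{j-i}|\xi_i|,\qquad P_k=\sum_{j\ge k}\rho_j^2,\qquad R_k=\sum_{j\ge k}W_j.$$
Young's convolution inequality gives
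$$P_a\le C\delta,\qquad P_k\le C(\rho_k^2+R_k).\tag{8}$$
By (7), $\xi\to\xi^*$ in $\ell^2$ on $[a,\infty)$, and so $P_k\to P_k^*$. The sequence $z_k$ has a limit $z_\infty$, with $|z_k-z_\infty|\le CP_k$. For $k\ge a$, put
$$\mathcal A_k=\sum_{j<k}c_j-\psi(x_0)-\sigma(x_k),\qquad\text{so that}\quad\mathcal A_{k+1}-\mathcal A_k=\tilde c_k.$$

**Lemma 3.** Let $\delta$ be small enough. For $e$ in a fixed ball about $0\in\mathbb R^d$ there are admissible trajectories $\gamma[e]$, termwise $C^2$ in $e$, with $\gamma[0]=\gamma$ and the same inputs $v_j$ for $j\ge a$. There are also vectors $q_k,\tilde z_k$ such that, for $k\ge a$,
$$q_{k+1}=q_k-2\tilde z_k,\qquad|\tilde z_k-z_k|\le CP_k|z_k|,$$
$$|y_k[e]-y_k|\le C\rho_k|e|,\qquad|z_k[e]-z_k-e|\le CP_k|e|,\tag{9}$$
$$\mathcal A_k[e]\le\mathcal A_k-q_k\cdot e+k|e|^2+CP_k|e|+CN_k|e|^2+o(|e|).\tag{10}$$
Here $o(|e|)$ is uniform in $k$ and $M$, and
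$$N_k:=1+\max_{a\le j\le k}|q_j|^2+\sum_{a\le j<k}P_j.$$
Furthermore, $\sum_{a\le j<k}|z_j|\le CN_k$, and $q_k\to q_k^*$ as $M\to0$ for each fixed $k$.

*Proof.* Restart from $(y_a+h^y,z_a+h^z)$ with the same $v_j$, where $h$ is small in the norm $|h^y|/\sqrt\delta+|h^z|$. Since $\rho_{j+1}\ge\vartheta\rho_j$, any nonnegative sequence with $s_a\le C\rho_a$ and $s_{j+1}\le\lambda s_j+C\rho_j$ is $O(\rho_j)$. The restarted trajectory therefore has $|\xi_j|\le C\rho_j$ and stays in the chart.

Its derivatives along a unit direction of $h$ satisfy
$$|\dot y_{j+1}|\le\lambda|\dot y_j|+C\rho_j|\dot z_j|,\qquad|\dot z_{j+1}-\dot z_j|+|\dot W_j|\le C(\rho_j|\dot y_j|+\rho_j^2|\dot z_j|).$$
As long as $|\dot z_j|\le2$, the right sides are $O(\rho_j)$ and $O(\rho_j^2)$. The constants so far depend only on the normal form. We can thus fix $\delta$ so that, by induction, $|\dot z_j-\dot z_a|\le\frac12$ for all $j$. Second derivatives satisfy the same inequalities with the additional terms $C\rho_j$ and $C\rho_j^2$. Hence, for $i=0,1,2$,
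$$|\partial_h^iy_j|\le C\rho_j,\qquad|\partial_h^i(z_{j+1}-z_j)|+|\partial_h^iW_j|\le C\rho_j^2.\tag{11}$$

Now take $h^y=0$. The map $h^z\mapsto e=z_\infty(h)-z_\infty(0)$ has derivative within $\frac12$ of the identity and bounded second derivative. We use $e$ as the parameter. By the submersion property, the initial segment can be modified to end at $(y_a,z_a+h^z)$, smoothly in $h^z$ and in the segment. This defines $\gamma[e]$, and (9) follows from (11).

Let $U(e)=\mathcal A_a[e]+\sum_{j\ge a}W_j[e]$, and define
$$q_a=-\nabla U(0),\qquad\tilde z_j=(\partial_ez_j[0])^{\mathsf T}z_j.$$
Then $U(e)=U(0)-q_a\cdot e+o(|e|)$ uniformly in $M$, and (9) gives the bound on $\tilde z_j-z_j$. The series defining the derivatives converge termwise as $M\to0$ and have uniformly small tails. Thus $q_k\to q_k^*$.

Summing $\tilde z_j=z_\infty+O(P_j)$ gives $(k-a)|z_\infty|\le CN_k$, and hence $\sum_{a\le j<k}|z_j|\le CN_k$. Therefore
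$$\sum_{a\le j<k}\big(|z_j[e]|^2-|z_j|^2\big)\le(q_a-q_k)\cdot e+(k+CN_k)|e|^2.$$
Since $\mathcal A_k[e]=U(e)-\sum_{j\ge k}W_j[e]+\sum_{a\le j<k}|z_j[e]|^2$, we obtain (10). ∎

### D. A Bound Independent of the Transfer Time

The vector $q_k$ measures the gain from a shift. It involves a sum of the $z_j$, whereas the cost controls only their squares. The next lemma closes this gap. Let
$$\delta_b=P_b+\sum_{b\le k<T}|z_k|^2.$$
By (7), $\limsup_{M\to0}\delta_b\le C\delta_b^*$.

**Lemma 4.** Let $0<\eta<1$. For every sufficiently large $b$, and then all sufficiently small $M$, we have $\delta_b\le\eta$. For all $k\ge b$, we also have $|\xi_k|^2+|z_k|^2\le\eta$ and
$$-\mathcal A_k\le q_k\cdot\tilde z_k+k|z_k|^2+\eta\big(|z_k|+k|y_k|^2\big)+C\sqrt{N_k}\,P_k|z_k|+CN_k|x_k|^2.\tag{12}$$
For finite $m$ with $b\le m\le T$,
$$\tfrac14|q_m|^2+(m-b)E+\sum_{b\le k<m}R_k\le\tfrac14|q_b|^2+b\delta_b+C\eta N_m.\tag{13}$$

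*Proof.* The two smallness claims follow from (7). By (4) and (9), the continuous map $\Psi(e)=e-\pi(x_k[e])$ satisfies
$$|\Psi(e)+z_k|\le C(P_k|e|+|y_k|^2).$$
Once $CP_b\le\frac12$, it maps the ball of radius $2(|z_k|+C|y_k|^2)$ into itself. Brouwer's theorem gives $e$ with
$$\pi(x_k[e])=0,\qquad|e+z_k|\le C(P_k|z_k|+|y_k|^2).$$
Follow $\gamma[e]$ until time $k$ and then apply $v=0$. This trajectory has nonnegative excess, so (4) gives $0\le\mathcal A_k[e]+C|x_k|^2$. Since $P_k$ is nonincreasing, $kP_k\le CN_k$, and so
$$k|e|^2\le k|z_k|^2+CN_k|z_k|^2+Ck|x_k||y_k|^2.$$
Substituting in (10), with $b$ large and $M$ small, proves (12).

For $b\le k<T$ we have $M\le\phi(x_k)\le C|x_k|^2$. For $\gamma^M$, both $\sigma(x_T)$ and $R_T$ are $O(M)$. Hence, for $\gamma^M$ as well as for $\gamma^*$,
$$-\mathcal A_k\ge E+R_k+\sum_{k\le j<T}|z_j|^2-C|x_k|^2.$$
Insert this in (12) and sum over $b\le k<m$. The terms $k|z_k|^2$ cancel, because
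$$\sum_{b\le k<m}\ \sum_{k\le j<T}|z_j|^2\ \ge\ \sum_{b\le k<m}k|z_k|^2-b\delta_b.$$
The first term on the right of (12) telescopes:
$$q_k\cdot\tilde z_k=\tfrac14\big(|q_k|^2-|q_{k+1}|^2\big)+|\tilde z_k|^2.$$
The remaining terms total at most $C\eta N_m$. Indeed, over $b\le k<m$,
$$\sum\big(|z_k|+k|y_k|^2\big)\le CN_m,\qquad\sum|x_k|^2\le C\delta_b,\qquad\sum P_k|z_k|\le\delta_b\sqrt{N_m}.$$
The first bound uses $\sum_{a\le k<m}(k-a+1)\rho_k^2\le\sum_{a\le k<m}P_k$, and the last uses the Cauchy–Schwarz inequality. This proves (13). ∎

**Lemma 5.** We have $N_m\le C$ for all finite $m$ with $a\le m\le T$. Along $\gamma^*$, the following hold.

(a) The vectors $q_k^*$ converge to some $\bar q$, and $b\delta_b^*\to0$.

(b) The costate converges to the covector $p_\infty$ whose components in the coordinates $(y,z)$ are $(0,\bar q)$.

(c) As $s\downarrow0$, there are times $k=k(s)\to\infty$ with $ks\to0$ such that, uniformly for $e=O(s)$,
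$$x_k[e]=(0,e)+o(s),\qquad\mathcal A_k[e]\le-\bar q\cdot e+o(s).\tag{14}$$

*Proof.* By (8) and (13), $N_m\le C_b+C\eta N_m$, where $C_b$ does not depend on $m$ or $M$. One fixed small $\eta$ gives the bound.

(a) Along $\gamma^*$ we now have $\sum P_k<\infty$, so $kP_k\to0$ by monotonicity. Also $|z_k|\le CP_k$. Both claims follow.

(b) Let $\hat p_k=p_k+\nabla\sigma(x_k)$ have components $(\alpha_k,\beta_k)$. By (5), $d\mathcal A_k=-\hat p_k\cdot dx_k$. First vary the last $n$ inputs before time $k$. As $k\to\infty$, the derivatives of $\mathcal A_k$ and $z_k$ tend to zero, while that of $y_k$ tends to a surjective matrix. Thus $|\alpha_k|=o(1+|\hat p_k|)$. Next vary $e$. Since $\nabla_e\mathcal A_k=-q_k+O(P_k)$, (9) gives $\beta_k=q_k+o(1+|\hat p_k|)$. Hence $\hat p_k\to(0,\bar q)$. Finally, $\nabla\sigma(x_k)\to0$.

(c) Some $k\in[l,2l)$ has $|y_k|^2\le P_l/l$, and therefore $|x_k|=o(1/l)$. Take $l=\lceil t/s\rceil$, with $t=t(s)\to0$ slowly enough. Then $ks\to0$ and $|x_k|=o(s)$. Since $\mathcal A_k\le0$ along $\gamma^*$, (9) and (10) give (14). ∎

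We need one consequence of second-order optimality.

**Lemma 6.** With $\eta,b,M$ as in Lemma 4, $\gamma^M$ satisfies, for $k\ge b$,
$$R_k\ge\bar q\cdot(z_k-z_\infty)-C\big(\sqrt\eta\,P_k+|y_k|\sqrt{P_k}\big).\tag{15}$$

*Proof.* Let $W_2,G_2$ be the quadratic parts of $W(\cdot,0),G(\cdot,0)$, and let $\mathcal Q=W_2+\bar q\cdot G_2$. Let $\xi^0$ be the response of the linearized $y$-system, from $y=0$, to a finitely supported input $v$. We claim that $\sum\mathcal Q(\xi_j^0)\ge0$.

Put $\Gamma=\sum G_2(\xi_j^0)$. Follow $\gamma^*[e]$ until time $k(s)$ and then apply $\sqrt s\,v$. By (14), the limit of $z$ is $e+s\Gamma+o(s)$, uniformly for $|e|\le(1+|\Gamma|)s$. By Brouwer's theorem, this limit vanishes for some $e=-s\Gamma+o(s)$. After the support of $v$, the state then decays geometrically, so the terms $|z_j|^2$ after time $k(s)$ total $O(s^2)$. The excess is thus at most $s\sum\mathcal Q(\xi_j^0)+o(s)$. It is also nonnegative, which proves the claim.

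Apply the claim to the inputs $(v_j)_{j\ge k}$ of $\gamma^M$. Along this tail, $F$ differs from its linearization by $O(\sqrt\eta\,|\xi_j|)$. Stability gives
$$\|\xi-\xi^0\|_{\ell^2}\le C\big(|y_k|+\sqrt{\eta P_k}\big).$$
Also $W+\bar q\cdot G=\mathcal Q(\xi)+O(\sqrt\eta\,|\xi|^2)$. Summing over $j\ge k$ and using $\sum_{j\ge k}G_j=z_\infty-z_k$ gives (15). ∎

### E. The First-Order Expansion

**Theorem 1.** Assume A1–A3. Let $x\ne0$ be regular, or let $J^*$ have a subgradient $p_0$ at $x$. Then every optimal trajectory from $x$ has a unique costate (starting at $p_0$ in the second case), and this costate has a limit $p_\infty$. The maximum
$$\Lambda(x)=\max_{\text{optimal trajectories}}\sqrt{p_\infty^{\mathsf T}S^{-1}p_\infty}$$
is attained, and
$$-M\le J^*(x)-J^M(x)\le\Lambda(x)\sqrt M+o(\sqrt M).\tag{16}$$
At every regular state, and at almost every state with a subgradient,
$$J^M(x)=J^*(x)-\Lambda(x)\sqrt M+o(\sqrt M).\tag{17}$$

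*Proof.* Write $\|p\|_*=(p^{\mathsf T}S^{-1}p)^{1/2}$.

*1) Upper bound on $E$.* Take a sequence along which $E/\varepsilon$ tends to its upper limit and $\gamma^M\to\gamma^*$. We claim that $E\le\bar q\cdot z_\infty+o(\varepsilon)$. Suppose instead that $E-\bar q\cdot z_\infty\ge\kappa\varepsilon$ along a subsequence, for some $\kappa>0$.

Fix $\eta$. Take $b$ as in Lemma 4, and so large that $|q_b^*-\bar q|^2+b\delta_b^*\le\eta$. Let $M$ be small and $m=\max(T,b)$. Then $N_m\le C$ by Lemma 5; if $m=b$, we use $N_b\to N_b^*$.

If $T>b$, sum (15) over $b\le k<m$. Replacing $z_k$ by $\tilde z_k$ costs at most $C\eta$, and $\sum|y_k|\sqrt{P_k}\le\sqrt{\delta_bN_m}$. Therefore
$$\sum_{b\le k<m}R_k\ge\tfrac12\bar q\cdot(q_b-q_m)-(m-b)\,\bar q\cdot z_\infty-C\sqrt\eta.$$
Insert this in (13) and complete the squares:
$$\tfrac14|q_m-\bar q|^2+(m-b)(E-\bar q\cdot z_\infty)\le\tfrac14|q_b-\bar q|^2+b\delta_b+C\sqrt\eta.$$
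This inequality is trivial if $m=b$. Its right side is at most $C\sqrt\eta$, so in both cases
$$|q_m-\bar q|\le C\eta^{1/4},\qquad(m-b)\varepsilon\le C\sqrt\eta/\kappa.$$

Now use (12) at $k=m$. Here $|x_m|\le C\varepsilon$, $-\mathcal A_m=E+O(bM)$, and $|\tilde z_m-z_\infty|\le C(\eta\varepsilon+M)$. We obtain
$$\kappa\varepsilon\le E-\bar q\cdot z_\infty\le C\big(\eta^{1/4}+\sqrt\eta/\kappa\big)\varepsilon+CbM.$$
Dividing by $\varepsilon$, and letting $M\to0$ and then $\eta\to0$, gives a contradiction. This proves the claim.

Since $\phi(x_T)\le M$,
$$\bar q\cdot z_\infty=p_\infty\cdot x_T+O(M)\le\|p_\infty\|_*\,\varepsilon+o(\varepsilon).$$
Thus $\limsup E/\varepsilon\le\|p_\infty\|_*$ for this particular optimal trajectory.

*2) Lower bound on $E$.* Let $\gamma^*$ be any optimal trajectory, and let $\ell<\|p_\infty\|_*$. Choose a tangent vector $\chi$ at the origin with $\chi^{\mathsf T}S\chi<1$ and $p_\infty\cdot\chi>\ell$. Let $(\bar y,\bar z)$ be its components.

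Follow $\gamma^*[\varepsilon\bar z]$ until time $k(\varepsilon)$. Then apply $n$ inputs of size $O(\varepsilon)$ that steer the linearized $y$-system from $0$ to $\varepsilon\bar y$. These steps change $z$ and the cost by $O(M)$. By (14), the endpoint is $\varepsilon\chi+o(\varepsilon)$, which lies in $\Omega_M$ for small $M$. The excess is at most $-\varepsilon\,p_\infty\cdot\chi+o(\varepsilon)$. Hence $\liminf E/\varepsilon\ge\ell$.

The two bounds show that the maximum is attained and that $E/\varepsilon\to\Lambda(x)$. By (6), this proves (16), and it proves (17) at regular states.

*3) Almost every state with a subgradient.* The trajectory of step 2 now starts at $x+\varepsilon X+o(\varepsilon)$ for some vector $X$. Move its initial state by at most $\kappa\varepsilon$, keeping $u_j$ for $j<a$ and $v_j$ for $j\ge a$. By (11), its states change by $O(\kappa\varepsilon)$. So does its excess, because $\sum|z_j^*|<\infty$ and $k(\varepsilon)\varepsilon\to0$.

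Take $\kappa$ small and recall that $\psi\le J^*$. For every rational $\ell<\Lambda(x)$, we obtain an integer $i\ge1$ and an open ball $\mathcal V$ with rational center and radius such that
$$J^M(x')\le J^*(x')-\ell\varepsilon\qquad\text{for all }\varepsilon\le1/i,\quad x'\in x+\varepsilon\mathcal V.$$
Let $\mathcal K(\ell,\mathcal V,i)$ be the set of all states $x$ with this property. There are countably many such sets. By Lebesgue's density theorem, almost every $x$ is a density point of the closure of each one that contains it.

For such an $x$, the ball $x-\varepsilon\mathcal V$ meets $\mathcal K(\ell,\mathcal V,i)$ for all small $\varepsilon$. Applying the property at a point of the intersection, with $x'=x$, gives $J^M(x)\le J^*(x)-\ell\varepsilon$. Together with (16), this proves (17). ∎

Intuitively, the tolerance $\sqrt M$ is used by shifting the whole trajectory in the constrained directions, and $p_\infty$ is the saving per unit shift. A shift made early requires no bracket maneuver near the origin, so the degree of nonholonomy does not appear.

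### F. Positivity of the Coefficient

We now show that the exponent $1/2$ is typically exact.

**Lemma 7.** There are $\delta_0>0$ and a set $\Sigma\subset\mathbb R^{2n}$, which is a Lipschitz image of a subset of $\mathbb R^{n-d}$, with the following property. If an infinite trajectory has cost at most $\delta_0$ and a costate tending to zero, then $(x_0,p_0)\in\Sigma$. In particular, $\Lambda>0$ at almost every state of $\{J^*\le\delta_0\}$ covered by Theorem 1.

*Proof.* By the chain rule, $\hat p_k=p_k+\nabla\sigma(x_k)=(\alpha_k,\beta_k)$ is a costate of the normal form. Put $V_k=\sum_{j\ge k}\tilde c_j$. For a small $\delta_1$ and $|(\alpha,\beta)|\le\delta_1$, the function $\tilde c+\alpha\cdot F+\beta\cdot(z+G)$ is uniformly convex in $(\xi,z)$ near zero.

Suppose $|\hat p_j|\le\delta_1$ for all $j>k$. For any other trajectory of small cost, summing the convexity inequalities gives
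$$V_k'-V_k\ge\hat p_k\cdot(x_k'-x_k)+C^{-1}\sum_{j\ge k}|\Delta_j|^2,\tag{18}$$
where $\Delta_j=(\xi_j'-\xi_j,\ z_j'-z_j)$ and states are written in the coordinates $(y,z)$. The state and costate equations give, for $j\ge k$,
$$|z_j|\le CV_j,\qquad|\alpha_j|\le C\sqrt{V_j},\qquad|\beta_j-\beta_{j+1}|\le CV_j.$$
Comparing with the zero trajectory in (18) yields
$$V_k\le C\sqrt{V_k}\,|y_k|+C(\delta_1+\delta_0)V_k.$$
So $V_k\le C\tilde c_k$ when $\delta_1,\delta_0$ are small, and the same holds at later times. Thus $V_j$ decays geometrically, and $|\hat p_k|\le C\sqrt{V_k}\le\delta_1$ for small $\delta_0$. By backward induction from large $k$, both $\xi_j$ and $\hat p_j$ are $O(\sqrt{\delta_0}\,t^j)$ for all $j\ge0$, with a fixed $t<1$.

Now take two such trajectories. Let $\|\Delta\|$ be the $\ell^2$ norm of their difference, and let $D=\sup_j|\Delta\hat p_j|$. Subtracting their equations gives
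$$|\Delta z_j|\le C\sqrt{\delta_0}\,t^j\|\Delta\|,\qquad|\Delta\beta_j-\Delta\beta_{j+1}|\le C\sqrt{\delta_0}\,t^j(\|\Delta\|+D),$$
$$|\Delta\alpha_j|\le\lambda|\Delta\alpha_{j+1}|+C\|\Delta\|+C\sqrt{\delta_0}\,D.$$
Hence $D\le C\|\Delta\|$. Adding (18) to its counterpart with the trajectories exchanged gives
$$\|\Delta\|^2\le CD\big(|\Delta y_0|+\sqrt{\delta_0}\,\|\Delta\|\big).$$
For small $\delta_0$ this implies $\|\Delta\|\le C|\Delta y_0|$. So $(x_0,p_0)$ is a Lipschitz function of $y_0$. Since $d\ge1$, the projection of $\Sigma$ to the state space is a null set. ∎

### G. Discussion

*a) Can the restriction on the state be dropped?* No. Take $f=x+g(u)$, $c=x^2+u^2$ and $\phi=x^2$ on $\mathbb R$. Let $g$ be smooth, odd, unbounded, zero on $[-1,1]$ and strictly increasing elsewhere. Let $g(5/4)=1$, with all derivatives zero at $5/4$. Then A1–A3 hold with $d=1$.

Every effective input costs more than $1$. Hence $J^*$ is discontinuous at the origin, and $J^*(-1)=1+25/16$. From $x=-1$, the single input $g^{-1}(1-\sqrt M)$ reaches $\Omega_M$. The error at this state is therefore not $O(M^\alpha)$ for any $\alpha>0$.

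*b) Is the velocity constraint needed?* It cannot simply be omitted. Take $c=|x|^2+|u|^2$, $\phi=|x|^2$ and $\frac12<\alpha<1$. Let $f$ satisfy A2 and equal
$$\big(x_1(1+x_2)^{-\alpha},\ x_2(1+x_2)^{-1}\big)\qquad\text{for }x_2\ge-\tfrac12.$$
From the open positive quadrant, the trajectory is $\big(x_1(1+kx_2)^{-\alpha},\ x_2(1+kx_2)^{-1}\big)$, and $J^*$ is smooth there. Yet $T\asymp M^{-1/(2\alpha)}$, and the error has order $M^{1-1/(2\alpha)}$, which is larger than $\sqrt M$.

*c) How can the expansion be used?* Wherever (17) holds,
$$2J^{M/4}(x)-J^M(x)=J^*(x)+o(\sqrt M).$$
Two solutions of AC-OCP thus remove the leading error, without knowledge of $\Lambda$ or of the brackets.

## IV. Application to Nonholonomic Systems

### A. System Description

In this section, $c$ and $\phi$ satisfy A1 and A2. We consider three models.

A *sampled driftless system* is $f(x,u)=\exp(\sum_iu_ig_i)(x)$ with $n_u<n$. The smooth vector fields $g_i$ are bracket generating everywhere and independent at the origin, and their constant linear combinations are complete. Let $r\ge2$ be the degree of nonholonomy at the origin. We can write $f-x=\mathsf G(x,u)u$, with $\mathsf G$ smooth and of rank $n_u$ near the origin. A left annihilator of $\mathsf G$ then gives A3. The matrix $f_x$ is invertible because $f(\cdot,u)$ is a flow.

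The *chained system* is the special case $\dot x_1=u_1$, $\dot x_2=u_2$, $\dot x_j=x_{j-1}u_1$ for $3\le j\le n$. It has $r=n-1$.

The *car* is the Euler discretization, with step $\tau>0$, of the model in [1]. We use acceleration and path curvature as the inputs. With position $\zeta\in\mathbb R^2$, heading $\theta\in\mathbb R$, speed $s$, and $t(\theta)=(\cos\theta,\sin\theta)$,
$$\zeta^+=\zeta+\tau s\,t(\theta),\qquad\theta^+=\theta+\tau su_2,\qquad s^+=s+\tau u_1.$$
Its cost is $x^{\mathsf T}Qx+u^{\mathsf T}Ru$, with $Q,R$ positive definite and $R$ diagonal. Here $\det f_x=1$. Assumption A3 holds with $d=2$, since $\Delta\zeta_2=\tan\theta\,\Delta\zeta_1$ and $\Delta\theta=u_2\sec\theta\,\Delta\zeta_1$.

### B. The Worst-Case Error

**Theorem 2.** As $M\to0$, $\sup_x|J^*-J^M|\asymp M^{1/r}$ for a sampled driftless system, and $\sup_x|J^*-J^M|\asymp M^{1/3}$ for the car.

*Proof.* By (1), it suffices to show that $J^*$ is finite and to estimate it on $\Omega_M$.

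*1) Driftless systems.* We use the Chow–Rashevskii and ball-box theorems in the following form [9].

- Any two points are joined by finitely many flows of the $g_i$. A point $x$ near the origin is joined to it by a bounded number of flows, with times $O(|x|^{1/r})$.
- There are local coordinates with weights $w_i$ in which the sub-Riemannian distance from the origin is $\asymp\|x\|_w:=\sum|x_i|^{1/w_i}$. The first $n_u$ coordinate directions span the $g_i(0)$ and have weight $1$. The other weights lie between $2$ and $w_n=r$.

The first fact shows that $J^*$ is finite and that $J^*(x)\le C|x|^{2/r}$ near zero.

For the lower bound, pass to the coordinates $x=\exp(\sum y_ig_i)(0,z)$. The distance estimate persists, by the triangle inequality and $|y|\le C|x|$. The one-step increment of a coordinate of $z$ with weight $w$ is $O((\|x\|_w+|u|)^w)$. Its Taylor series therefore has no term of weighted degree below $w$, where $u$ has weight $1$. The increment also vanishes when $y=0$ or $u=0$. Integrating its mixed derivative in $y$ and $u$ shows that it is
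$$O\big(|y|\,|u|\,(\|x\|_w+|u|)^{w-2}\big).$$

Consider a trajectory of small cost $J$, and put $D=\sup_k\|x_k\|_w$. Then $|y_k|\le C\sqrt J$. Summing increments bounds each coordinate of weight $w\ge2$ by $CJ(D+\sqrt J)^{w-2}$. These bounds force $D\le C\sqrt J$. Thus $J^*(x)\ge C^{-1}\|x\|_w^2$ near zero. Finally, $\Omega_M$ contains points whose last coordinate is $\asymp\sqrt M$.

*2) The car.* After the first step, each step is a straight move of any chosen length, followed by any chosen turn if that length is nonzero. Move by $l\ne0$, drive to a different point on the $\zeta_1$-axis, turn to heading zero, and drive to the origin and stop. This shows that $J^*$ is finite.

For small $x$, take $l=|x|^{1/3}$ and the axis point $(2l,0)$. The turns are $O(l^2)$, so all states and inputs are $O(l)$. Hence $J^*(x)\le C|x|^{2/3}$.

Conversely, the quantity $\zeta_2-\zeta_1\tan\theta$ changes in one step by $-\zeta_1^+(\tan\theta^+-\tan\theta)$. Along a trajectory of small cost $J$, this change is $O(\sqrt J\,c_k)$. Thus $J^*\ge C^{-1}|\zeta_2|^{2/3}$ at small states with $\zeta_1=0$. ∎

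### C. The Error at Almost Every State

**Theorem 3.** For the chained system in any dimension $n\ge3$, (17) holds almost everywhere, and $\Lambda>0$ almost everywhere near the origin. For the car, (17) holds whenever $\zeta_1\sin\theta\ne\zeta_2\cos\theta$, and $\Lambda>0$ almost everywhere in $\mathbb R^4$.

*Proof.* *1) The chained system.* Write $\bar x=(x_2,\dots,x_n)$. Then $\dot{\bar x}=u_1\mathsf N\bar x+u_2\mathsf e$, where $\mathsf N$ is the shift matrix and $\mathsf e$ is the $x_2$-direction. Hence
$$\frac{d}{dt}\big(e^{-x_1\mathsf N}\bar x\big)=u_2\,e^{-x_1\mathsf N}\mathsf e.$$
A nonzero covector in $\bar x$ that annihilates all $u_2$-variations thus defines a nonzero polynomial of degree at most $n-2$, with zero integral between successive sampled values of $x_1$. Its primitive takes the same value at all of them. This is impossible if there are $n$ distinct values. In that case the trajectory is regular, since $u_1$ supplies the $x_1$-direction.

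A singular optimal trajectory therefore has only finitely many values of $x_1$. Since it tends to zero, there is a time $N$ from which $u_1=0$ and the state lies on the $x_2$-axis.

Let $\Phi_N$ be the smooth map that takes a point of this axis at time $N$, together with $u_0,\dots,u_{N-1}$, to the initial state. At a regular point of $\Phi_N$, the input variations of the state at time $N$ and the direction $\mathsf e$ span $\mathbb R^n$. The next step has $f_x=I$ and $f_{u_2}=\mathsf e$, so the trajectory would be regular. Nonzero states that are not regular are thus critical values of some $\Phi_N$. They form a null set by Sard's theorem.

Now apply Theorem 1 and Lemma 7. The set $\{J^*\le\delta_0\}$ contains a neighborhood of the origin, because $J^*(x)\le C|x|^{2/r}$.

*2) The car.* Suppose the speed is nonzero at two times $i<l$ and zero in between. Take a covector that annihilates all input variations of $x_{l+1}$, and propagate it by $\nu_k=f_x^{\mathsf T}\nu_{k+1}$. Its position part $\nu^\zeta$ is constant. For $k\le l$,
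$$\nu^s_{k+1}=0,\qquad s_k\nu^\theta_{k+1}=0,$$
$$\nu^\theta_k=\nu^\theta_{k+1}+\tau s_k\,\nu^\zeta\cdot t'(\theta_k),\qquad\nu^s_k=\nu^s_{k+1}+\tau\,\nu^\zeta\cdot t(\theta_k)+\tau u_{2,k}\,\nu^\theta_{k+1}.$$
Thus $\nu^\theta_l=\nu^\theta_{i+1}=0=\nu^\theta_{l+1}$ and $\nu^s_l=\nu^s_{l+1}=0$. The last two equations at $k=l$ give $\nu^\zeta=0$, so the trajectory is regular.

A trajectory that tends to zero and moves at most once must start with $\zeta_1\sin\theta=\zeta_2\cos\theta$. Every other state is therefore regular, and Theorem 1 applies.

Finally, $(x_k,p_k)$ is a smooth function of $(x_{k+1},p_{k+1})$. Indeed, (2) and the dynamics determine, in this order, $u_{1,k}$, $s_k$, $u_{2,k}$, $\theta_k$, $\zeta_k$ and $p_k$. If $p_\infty=0$, Lemma 7 gives $(x_k,p_k)\in\Sigma$ for some $k$. The corresponding initial states lie in countably many locally Lipschitz images of subsets of $\mathbb R^2$, and so form a null set. ∎

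## V. Conclusions

Under A1–A3, the error of the free final time approximation is $\Lambda\sqrt M+o(\sqrt M)$ at every regular state and at almost every state with a subgradient. The coefficient is determined by the costate at infinity. For sampled driftless systems, the degree of nonholonomy sets the worst-case exponent. For chained systems and the car, almost every state has the exponent $1/2$ or better. We have not shown that almost every state is regular for a general nonholonomic system, and we have not treated discounted costs or state and input bounds.

## References

[1] M. N. Gul Mohamed, Abhijeet, A. Sharma, R. Goyal, and S. Chakravorty, "An optimal solution to infinite horizon nonholonomic and discounted nonlinear control problems," arXiv:2403.16979, 2024.

[2] M. N. Gul Mohamed, R. Goyal, and S. Chakravorty, "An optimal solution to infinite horizon nonlinear control problems," arXiv:2304.00375, 2023.

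[3] M. Motta and C. Sartori, "The value function of an asymptotic exit-time optimal control problem," arXiv:1312.7443, 2013.

[4] I. Yegorov, P. M. Dower, and L. Grüne, "Synthesis of control Lyapunov functions and stabilizing feedback strategies using exit-time optimal control," arXiv:1906.02703, 2019.

[5] D. P. Bertsekas, "Value and policy iteration in optimal control and adaptive dynamic programming," arXiv:1507.01026, 2015.

[6] M. A. Müller and K. Worthmann, "Quadratic costs do not always work in MPC," *Automatica* 82, 2017.

[7] J.-M. Coron, L. Grüne, and K. Worthmann, "Model predictive control, cost controllability, and homogeneity," arXiv:1906.05112, 2019.

[8] E. F. P. Krendelsberger et al., "Model predictive control: Systematic design tailored to nonholonomic systems," arXiv:2610.29728, 2026.

[9] F. Jean, "Control of nonholonomic systems and sub-Riemannian geometry," arXiv:1209.4387, 2012.

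[10] D. Prandi, "Hölder equivalence of the value function for control-affine systems," *ESAIM: COCV* 20, 2014.

[11] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, 2000.

[12] H. Halkin, "Necessary conditions for optimal control problems with infinite horizons," *Econometrica* 42, 1974.

[13] T. Faulwasser and C. M. Kellett, "On continuous-time infinite horizon optimal control – Dissipativity, stability and transversality," arXiv:2001.09601, 2020.

[14] M. Diehl, R. Amrit, and J. B. Rawlings, "A Lyapunov function for economic optimizing model predictive control," *IEEE Trans. Automatic Control* 56, 2011.

[15] L. Rifford and E. Trélat, "On the stabilization problem for nonholonomic distributions," arXiv:math/0610363, 2006.

[16] R. T. Rockafellar and R. J-B Wets, *Variational Analysis*, Springer, 1998.

[17] T. Tao, "Global regularity of wave maps I. Small critical Sobolev norm in high dimension," *Int. Math. Res. Notices*, 2001.
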